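\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\lgt}{\operatorname{lgt}}
\newcommand{\Var}{\operatorname{Var}}

\title{Logarithmically Many Random Coefficients Restore Characteristic Instruments in Large Markets with Gaussian Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Product characteristics are known to fail as price instruments in a large market when firms are small and the number of random coefficients is fixed. We show that logarithmically many random coefficients can overturn this conclusion. We study random-coefficients logit demand with $J$ single-product Bertrand firms, Gaussian attributes, and $G\sim\kappa^{-1}\log J$ normal random coefficients on orthogonal indices with common variance $\lambda$. Suppose that mean utility and cost are linear, the taste distribution is known, and $\lambda\le1$. We find the exponent $\psi(\kappa,\lambda)$ such that, without cost shifters, the minimax rate for the price coefficient is $(nJ^{\psi})^{-1/2}J^{o(1)}$, where the number of markets $n$ is at most polynomial in $J$. For a single market this gives a sharp threshold in $G/\log J$. Below it no estimator is consistent, and above it a simple instrumental variables estimator is. We also prove two extensions on smaller parameter ranges, one without linearity and one with unknown index loadings.
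\end{abstract}

\section{Introduction}

Cost data are often unavailable when the demand for differentiated products is estimated. Following \citet[henceforth BLP]{blp}, researchers then instrument for price with functions of the product characteristics, because a product with few close substitutes should carry a high markup. \citet{armstrong} showed that this argument can break down in a large market. With small firms and a fixed number of random coefficients, equilibrium markups converge to a constant so quickly that the resulting estimators are inconsistent. Attributes extracted from text and images, however, can have hundreds of dimensions, and a space of such dimension is hard to crowd. In this paper, we ask how many random coefficients are needed for the instruments to work again, and how well they then work.

The question comes from \citet{sk}. They estimate a BLP model in which high-dimensional attributes enter taste heterogeneity through $G$ indices. They assume that the instruments are strong, and they warn that Armstrong's result puts this assumption in doubt when $J$ is large. They also leave aside a growing number of indices and an exponentially growing number of products. \citet{gillen} and \citet{jin} allow many attributes in mean utility but keep the random coefficients low-dimensional. The closest positive result is in \citet{armstrong}: characteristic instruments retain power in a nested logit with many small nests, where the dimension of heterogeneity grows in proportion to $J$. \citet{gh} propose instruments that measure the isolation of a product, and our first instrument is of their type.

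We add Bertrand pricing by single-product firms to the index model and take $J\approx e^{\kappa G}$. Attributes are Gaussian, and the indices are orthogonal with common variance $\lambda$. Our main result, theorem \ref{thm.rate}, assumes linear mean utility and cost and a known taste distribution. For $\lambda\le1$, it shows that one market is worth $J^{\psi+o(1)}$ observations on the price coefficient, where $\psi$ is given by a low-dimensional variational formula. The lower bound covers every estimator, including those that use the supply side. The formula is simplest when each index is small. If $\lambda\to0$ while the total taste variance $G\lambda$ is held at $b\log J$, then
\begin{equation}\label{eq.small}
\psi\to\begin{cases}2b-1 & \mbox{if } 0<b\le 2/3,\\ 1-(2-b)^2/(4b) & \mbox{if } 2/3\le b\le2,\\ 1&\mbox{if } b\ge2.\end{cases}
\end{equation}
In this limit, a single market becomes informative when the taste variance passes $\frac12\log J$. At $2\log J$, characteristics deliver the exponent that a strong cost shifter would.

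The main difficulty is to describe an equilibrium of exponentially many firms whose markups need not converge to a constant. The denominator of a consumer's logit probability is the partition function of the random energy model of \citet{derrida}. We estimate it on the exponentially rare set of consumers who buy a given product, and do so for all products at once. The log-concavity of demand, as in \citet{cn}, then converts estimates of shares into estimates of markups. \citet{gabaix} relate markups to extreme values when utilities are independent across symmetric firms. Here utilities are correlated, and the object of interest is the difference in markups between firms.

Section 2 sets out the model and the estimator. Section 3 derives the limiting markups and the optimal rate. Section 4 removes linearity and knowledge of tastes, one at a time and on smaller parameter ranges. Section 5 concludes.

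\section{Demand estimation without cost shifters}

\subsection{Model}

There are $n$ markets, each with products $j\in[J]=\{1,\ldots,J\}$ and an outside good. We suppress the market subscript. A consumer's utility from product $j$ is
\[
U_j=q_j-\alpha p_j+\sum_{g\in[G]}x_j'\gamma_g\tilde\beta_g+\epsilon_j,\qquad U_0=\epsilon_0.
\]
Here $x_j\in\mathbb R^L$ are the attributes, $p_j$ is the price and $q_j$ is the rest of mean utility. The $\tilde\beta_g$ are standard normal, the $\epsilon_j$ are Type-I extreme value, and all are independent. Each product is sold by its own firm at marginal cost $c_j$. We observe $x_j$, $p_j$ and the population shares $S_j$.

\begin{assumption}\label{ass.design}
The constants $\kappa,\lambda>0$ and $\chi\ge0$ are fixed, $G\to\infty$, $J=\lceil e^{\kappa G}\rceil$, $n=\lceil J^\chi\rceil$, and $L\ge G$ is arbitrary. The loadings $\gamma_g$ are orthogonal with $|\gamma_g|^2=\lambda$. The triples $(x_j,q_j,c_j)$ are iid over products and markets, $x_j\sim N(0,I_L)$, and $q_j,c_j$ have sub-Gaussian norms at most $B$. The coefficient $\alpha$ lies in a fixed nondegenerate compact interval in $(0,\infty)$. Prices form a pure-strategy Bertrand--Nash equilibrium.
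\end{assumption}

\begin{assumption}\label{ass.linear}
We have $q_j=x_j'\beta+\xi_j$ and $c_j=x_j'\eta+\omega_j$, where $|\beta|,|\eta|\le B$ and $E[(\xi_j,\omega_j)\mid x_j]$ is an unknown constant.
\end{assumption}

Loadings with disjoint supports, as in \citet{sk}, are orthogonal. No sparsity is needed. We take $B$ to be a sufficiently large constant. Until section \ref{sec.unknown}, the loadings are known. This idealizes the case in which micro data determine heterogeneity and instruments are needed only for $\alpha$, as in \citet{microblp}.

Write $z_j=(x_j'\gamma_g/\sqrt\lambda)_{g\in[G]}\sim N(0,I_G)$ and $\nu=\sqrt\lambda\tilde\beta\sim N(0,\lambda I_G)$, so that the taste term is $z_j'\nu$. Let $\hat z_j=z_j/|z_j|$, and call
\[
r_j=|z_j|^2/G
\]
the \emph{isolation} of product $j$. Its large deviation rate is $H(r)=(r-1-\log r)/2$. Expectations over consumers are written $E_\nu$. The positive constants $c,C$ may depend on the fixed parameters, and \emph{whp} means with probability tending to one.

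\subsection{Price equilibrium}

Let $\delta_j=q_j-\alpha p_j$, $\zeta_j=q_j-\alpha c_j$ and $m_j=\alpha(p_j-c_j)$, so that $\delta_j=\zeta_j-m_j$. Let $\pi_j(\nu)$ be the logit choice probability. The first-order condition of firm $j$ is
\begin{equation}\label{eq.foc}
m_j=\frac{E_\nu\pi_j}{E_\nu\pi_j(1-\pi_j)}=\frac1{1-\rho_j},\qquad \rho_j\equiv\frac{E_\nu\pi_j^2}{E_\nu\pi_j}.
\end{equation}
The set of equilibrium vectors $m$ depends only on $(z_j,\zeta_j)_{j\in[J]}$.

\begin{lemma}\label{lemma.eq}
An equilibrium exists. With $Z=\max_k|z_k|$, every equilibrium satisfies $1\le m_j\le\max\{\zeta_j,2+6\sqrt\lambda Z\}$.
\end{lemma}
\begin{proof}
The function $\pi_j$ is log-concave in $(\delta_j,\nu)$, so $S_j=E_\nu\pi_j$ is log-concave in $\delta_j$ \citep{prekopa}. Log profit is therefore strictly concave in $m_j>0$, and it tends to $-\infty$ at both ends. The best response is unique, continuous and given by \eqref{eq.foc}.

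For a standard Gaussian vector, $E|f-Ef|\le\sqrt{\pi/2}\,E|\nabla f|$ \citep{pisier}. Since $|\nabla_\nu\pi_j|\le2Z\pi_j(1-\pi_j)$, we get
\[
S_j(1-S_j)=E_\nu\pi_j(1-\pi_j)+\Var_\nu\pi_j\le(1+3\sqrt\lambda Z)E_\nu\pi_j(1-\pi_j).
\]
If a best response exceeds $\zeta_j$, then $\delta_j<0$, and comparison with the outside good gives $S_j\le1/2$. Thus all best responses satisfy the stated bounds, and Brouwer's theorem gives existence.
\end{proof}

By a union bound, there is a compact interval $\mathcal R\subset(0,\infty)$ such that whp, in all markets and all equilibria,
\begin{equation}\label{eq.apriori}
r_j\in\mathcal R,\qquad |q_j|+|c_j|+|\delta_j|+m_j\le C\sqrt G\qquad\mbox{for all }j.
\end{equation}

\subsection{Moment condition}

The mean utilities $\delta_j$ are recovered from the shares by the inversion of \citet{berry}. Since $r_j$ is an even function of $x_j$, assumption \ref{ass.linear} implies that $E[q_j\mid r_j]$ and $E[c_j\mid r_j]$ are constant. For cutoffs $1<r'<r$, pool the markets and set
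\begin{equation}\label{eq.wald}
A=\{j:r_j\ge r\},\qquad A'=\{j:r_j\le r'\},\qquad
\hat\alpha=-\frac{\bar\delta_A-\bar\delta_{A'}}{\bar p_A-\bar p_{A'}},
\end{equation}
where bars denote group means. The expected squared distance from $z_j$ to a rival is $G(r_j+1)$. Hence $\hat\alpha$ is a Wald estimator based on the population version of the quadratic differentiation instrument of \citet{gh}.

An estimator \emph{attains the rate} $a_J$ if its error is at most $a_J$ whp, along every sequence of laws and equilibrium selections that satisfy the maintained assumptions.

\section{Bounds on the estimation error}

\subsection{Equilibrium markups}

Let $\phi(v)=\kappa+v/2$ for $v\le2\kappa$ and $\phi(v)=\sqrt{2\kappa v}$ for $v\ge2\kappa$. A consumer with $|\nu|^2=vG$ typically has inclusive value close to $G\phi(v)$. For $t\ge0$ and $r>0$, define
\begin{equation}\label{eq.Lambda}
\Lambda_r(t)=\max_{u\in\mathbb R,\,w>0}\Big\{t\big(u\sqrt r-\phi(u^2+w)\big)-\frac{u^2}{2\lambda}-H(w/\lambda)\Big\}.
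\end{equation}
Here $u\sqrt G$ is the component of $\nu$ along the product, and $wG$ is the squared length of the remaining component. From now on, $(u,w)$ denotes the maximizer and $v=u^2+w$.

By lemma \ref{lemma.Lambda} in the Appendix, $\Lambda_r'(t)$ is strictly increasing in $t$ and, for $t>0$, in $r$. Let $t^*(r)\in(0,\infty]$ be its zero, with $t^*=\infty$ if there is none, and let
\[
\mu(r)=\max\{1,1/t^*(r)\},\qquad
\theta(r)=\min_{[0,1]}\Lambda_r-\min_{[0,2]}\Lambda_r=\int_1^2\big(-\Lambda_r'(t)\big)_+dt.
\]
The same lemma shows that $t^*(r_s)=1$ at
\begin{equation}\label{eq.rs}
r_s=\begin{cases}2\kappa+\sqrt{2\kappa/\lambda}&\mbox{if }2\kappa\le\lambda,\\ (2\kappa+w_1)/(2w_1-w_1^2)&\mbox{if }2\kappa>\lambda,\end{cases}
\qquad w_t\equiv\frac{\lambda}{1+t\lambda}.
\end{equation}
In the second case $r_s>1+\lambda$. Below $r_s$, we have $\mu=1$, and $\theta$ is positive and strictly decreasing. Above $r_s$, we have $\theta=0$, and $\mu$ is strictly increasing. If $2\kappa\le\lambda$, then $\mu(r)=\max\{1,(r-2\kappa)\sqrt{\lambda/(2\kappa)}\}$.

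A few products have a rival that takes most of their natural customers. To measure this effect, let
\[
M_j=\max_{k\ne j}z_k'\hat z_j/\sqrt G,\qquad \Delta_j(t)=G\big(uM_j-\phi(v)\big)_+,
\]
with $(u,v)$ evaluated at $(t,r_j)$. Since $\phi(v)\ge\sqrt{2\kappa(u^2+w)}$, there is $c_0>0$ such that $\phi(v)\ge(\sqrt{2\kappa}+c_0)u$ for all $(t,r)\in[0,2]\times\mathcal R$. Call product $j$ \emph{regular} if $M_j\le\sqrt{2\kappa}+c_0$. On the event \eqref{eq.apriori}, a regular product has $\Delta_j=0$ on $[0,2]$. Given $z_j$, the variables $z_k'\hat z_j$ are standard normal, so $j$ is irregular with conditional probability at most $J^{-c}$.

\begin{theorem}\label{thm.markup}
Under assumption \ref{ass.design}, for every $\varepsilon>0$, the following hold whp in all markets and all equilibria.
\begin{enumerate}
\item Every regular product satisfies
\[
|m_j-\mu(r_j)|\le\varepsilon\qquad\mbox{and}\qquad|G^{-1}\log(m_j-1)+\theta(r_j)|\le\varepsilon.
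\]
\item Every product with $r_j\le r_s$ satisfies $m_j-1\le\exp\{-G\theta(r_j)+\Delta_j(1)+\varepsilon G\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\lgt(a)=e^a/(1+e^a)$, and define the log odds $Y_j$ by $\pi_j=\lgt(Y_j)$. For $d\in\{1,2\}$, put
\[
F_d(r,h)=\min_{0\le t\le d}\{\Lambda_r(t)+th\}.
\]
Lemma \ref{lemma.moments} in the Appendix shows that, for fixed $h$ and $\varepsilon'>0$, whp all products satisfy
\begin{equation}\label{eq.moments}
-d\Delta_j(t_j)-\varepsilon'G\le\log E_\nu\lgt(Y_j+hG)^d-GF_d(r_j,h)\le\varepsilon'G,
\end{equation}
where $t_j$ is the minimizer in $F_d(r_j,h)$. By \eqref{eq.foc} and \eqref{eq.apriori}, $\rho_j\le m_j-1\le C\sqrt G\rho_j$. Taking $h=0$ therefore gives both claims about $m_j-1$. For the second part, note that $t_j=1$ when $d=1$ and $r_j\le r_s$.

Next, $f_j(h)=G^{-1}\log E_\nu\lgt(Y_j+hG)$ is concave, and $f_j'(0)=1/m_j$. Thus $1/m_j$ lies between the difference quotients of $f_j$ on $[0,h]$ and on $[-h,0]$. The derivative $\partial_hF_1(r,h)$ is the minimizing $t$. It is continuous in $(r,h)$ and equals $1/\mu(r)$ at $h=0$. Choose $h$ small, and apply \eqref{eq.moments} at $-h,0,h$ with $\varepsilon'$ much smaller than $h$. Then $1/m_j$ is uniformly close to $1/\mu(r_j)$ over the regular products. The claim follows because $\mu$ is bounded on $\mathcal R$.
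\end{proof}

\subsection{Optimal rate of convergence}

About $Je^{-GH(r)}$ products per market have isolation $r$, and their markups exceed the logit value by about $e^{-G\theta(r)}$. This leads to the exponent
\begin{equation}\label{eq.psi}
\psi(\kappa,\lambda)=1-\frac1\kappa\min_{r\ge1}\{H(r)+2\theta(r)\}.
\end{equation}
Allowing $r<1$ does not change the minimum, since $\theta$ is nonincreasing.

\begin{proposition}\label{prop.phase}
For every $\lambda$, there is $\kappa_c(\lambda)\in(\lambda/2,\infty)$ such that $\psi>0$ for $\kappa<\kappa_c$ and $\psi<0$ for $\kappa>\kappa_c$. The exponent is decreasing in $\kappa>\lambda/2$. It equals one if and only if
\begin{equation}\label{eq.full}
2\kappa+\sqrt{2\kappa/\lambda}\le1.
\end{equation}
If $\lambda\to0$ with $\lambda/\kappa=b$ fixed, then \eqref{eq.small} holds.
\end{proposition}
\begin{proof}
We have $\psi=1$ exactly when $r_s\le1$, which is \eqref{eq.full}. If $2\kappa\le\lambda$, then $\theta(1+2\kappa)=0$ and $H(1+2\kappa)<\kappa$, so $\psi>0$. By continuity of $r_s$, we also have $\psi>0$ for $\kappa$ slightly above $\lambda/2$.

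Let $2\kappa>\lambda$. By lemma \ref{lemma.Lambda}(d), $(-\Lambda_r'(t))_+=(\kappa-ra_t+w_t/2)_+$ with $a_t=tw_t-t^2w_t^2/2$. For $t\in[1,2]$ we have $w_t/2<a_t<1/2$. Substituting $r=1+\kappa s$ gives
\[
1-\psi=\min_{s\ge0}\Big\{\frac{H(1+\kappa s)}\kappa+2\int_1^2\Big(1-sa_t-\frac{a_t-w_t/2}{\kappa}\Big)_+dt\Big\}.
\]
Both terms are nondecreasing in $\kappa$. The first increases strictly when $s>0$, by convexity of $H$. The second increases strictly when $s=0$, because $\theta(1)>0$. So $\psi$ is continuous and strictly decreasing. As $\kappa\to\infty$, the expression is coercive in $s$ and increases to $s/2+2\int_1^2(1-sa_t)_+dt$. This limit exceeds one for every $s$, because $a_t<1/2$. Hence $\psi$ is eventually negative.

Finally, let $\lambda\to0$ with $\lambda/\kappa=b$. By \eqref{eq.opt} in the Appendix, $w/\lambda\to1$ and $u^2/\lambda\to0$ uniformly for bounded $(t,r)$. So $\Lambda_r'(t)/\kappa$ tends to $tbr-1-b/2$ if $b\le2$, and to $tbr-\sqrt{2b}$ otherwise. In particular $\theta(1)/\kappa$ is bounded, so the minimizer in \eqref{eq.psi} tends to one. Integrating over $t\in[1,2]$ gives \eqref{eq.small}.
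\end{proof}

\begin{theorem}\label{thm.rate}
Suppose that assumptions \ref{ass.design} and \ref{ass.linear} hold and that the loadings are known.
\begin{enumerate}
\item Let $\lambda\le1$ and $\chi+\psi>0$. For every $\varepsilon>0$, the estimator \eqref{eq.wald} with suitable cutoffs attains the rate $(nJ^\psi)^{-1/2}J^{\varepsilon}$, and no estimator attains $(nJ^\psi)^{-1/2}J^{-\varepsilon}$.
\item Let $\lambda\le1$ and $\chi+\psi<0$. Then no estimator of $\alpha$ is consistent.
\item For any $\lambda$, the rates $(nJ)^{-1/2}J^\varepsilon$ are attainable for all $\varepsilon>0$ if and only if \eqref{eq.full} holds.
\item Let $\lambda$ be arbitrary and $n=1$. If $\kappa<\kappa_c(\lambda)$, the estimator \eqref{eq.wald} with suitable cutoffs attains $J^{-c}$ for some $c>0$. If $\kappa$ is sufficiently large, no estimator is consistent.
\end{enumerate}
\end{theorem}

For $\lambda\le1$, therefore, $G=\kappa_c^{-1}\log J$ is the sharp threshold in a single market. As an example, take $\lambda=1$. At $\kappa=4$ we have $H(r_s)=H(34/3)<4$, so $G\sim\frac14\log J$ indices give consistency. By \eqref{eq.full}, $G\sim(3+\sqrt5)\log J$ indices give the full exponent.

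\begin{proof}
\emph{Step 1: the first stage.} Fix $1<r'<r$ with $H(r)+2\theta(r)<(1+\chi)\kappa$. Suppose that
\begin{equation}\label{eq.cases}
r>r_s,\qquad\mbox{or}\qquad\lambda\le1,\qquad\mbox{or}\qquad2\kappa>\lambda.
\end{equation}
Whp, $|A|=nJe^{-GH(r)+o(G)}$ and $|A'|\ge nJ/2$, and the fraction of irregular products in either group is at most $J^{-c}$. We claim that for every $\varepsilon>0$, whp,
\begin{equation}\label{eq.first}
\bar m_A-\bar m_{A'}\ge e^{-G\theta(r)-\varepsilon G}.
\end{equation}
If $r>r_s$, the irregular products contribute $o(1)$ to both means by \eqref{eq.apriori}. Theorem \ref{thm.markup} then bounds the difference below by $\mu(r)-\mu(r')-o(1)$, and $\mu(r)>\mu(r')$.

If $r\le r_s$, the regular products in $A$ give $\bar m_A-1\ge e^{-G\theta(r)-\varepsilon G/2}$. In $A'$, lemma \ref{lemma.shadow} gives $E[e^{\Delta_j(1)}\mid z_j]\le3$. By the second part of theorem \ref{thm.markup} and Markov's inequality, $\bar m_{A'}-1\le e^{-G\theta(r')+\varepsilon G}$ whp. Since $\theta(r')>\theta(r)$, \eqref{eq.first} follows for all small $\varepsilon$.

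\emph{Step 2: upper bounds.} The mean of $q_j$ given $r_j$ is constant, and sub-Gaussianity gives $E[q_j^2\mid r_j\ge r]\le CG$. Thus $\bar q_A-\bar q_{A'}=O_P(\sqrt{G/|A|})$, and the same holds for costs. Now
\[
\hat\alpha-\alpha=-\frac{\bar q_A-\bar q_{A'}}{\bar c_A-\bar c_{A'}+(\bar m_A-\bar m_{A'})/\alpha}.
\]
By \eqref{eq.first} and the choice of $r$, the markup term dominates the denominator. For every $\varepsilon>0$ we obtain, whp,
\[
|\hat\alpha-\alpha|\le(nJ)^{-1/2}\exp\{G(H(r)/2+\theta(r)+\varepsilon)\}.
\]
For part 1, take $r$ close to a minimizer in \eqref{eq.psi}. The same choice works in part 4 if $2\kappa>\lambda$. If $2\kappa\le\lambda$, take $r$ slightly above $1+2\kappa\ge r_s$. For part 3, take $r$ slightly above $1\ge r_s$. Each choice satisfies \eqref{eq.cases}.

\emph{Step 3: information in prices.} Consider the laws with $\beta=\eta=0$ under which $x_j$, $\zeta_j\sim N(0,1)$ and $c_j\sim N(\bar c-1/\alpha,1)$ are independent, and $q_j=\zeta_j+\alpha c_j$. Here $\bar c$ is a fixed constant. Select the equilibrium $m$ by a measurable function of $(z_j,\zeta_j)_j$. The joint law of $(x,\zeta,m,S)$ is then free of $\alpha$. Given these variables, the prices are independent with
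\[
p_j\sim N\big(\bar c+(m_j-1)/\alpha,\,1\big).
\]
The conditional Kullback--Leibler divergence between $\alpha_0$ and $\alpha_1$ is
\[
\tfrac12(\alpha_0^{-1}-\alpha_1^{-1})^2\,T,\qquad T\equiv\sum(m_j-1)^2,
\]
where the sum runs over all products in all markets. If $(\alpha_1-\alpha_0)^2T\to0$ in probability, Pinsker's inequality shows that the two laws of the data merge in total variation. No estimator then attains the rate $|\alpha_1-\alpha_0|/3$. It remains to bound $T$.

\emph{Step 4: lower bounds.} Use theorem \ref{thm.markup} for $r_j\le r_s$ and \eqref{eq.apriori} for $r_j>r_s$. For every $\varepsilon>0$, whp,
\begin{equation}\label{eq.T}
T\le J^\varepsilon\sum 1\{r_j\in\mathcal R\}\exp\big\{-2G\theta(r_j)+2\Delta_j(1)1\{r_j\le r_s\}\big\}.
\end{equation}
Laplace's method gives $J\,E[1\{r_j\in\mathcal R\}e^{-2G\theta(r_j)}]\le J^{\psi+o(1)}$. If $\lambda\le1$, lemma \ref{lemma.shadow} gives $E[e^{2\Delta_j(1)}\mid z_j]\le3$ for $r_j\le r_s$. Hence $T\le nJ^{\psi+2\varepsilon}$ whp, which completes parts 1 and 2.

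If \eqref{eq.full} fails, then $\theta\ge c$ in a neighborhood of $r=1$. Whp, all but $nJ^{1-c}$ products are regular and lie in this neighborhood. So $T\le nJ^{1-c'}$ whp for some $c'>0$, which completes part 3.

For part 4, let $r_+>1$ solve $H(r_+)=\kappa+1$. Whp every $r_k\le r_+$, so $M_j\le\sqrt{r_+}$. At $t=1$ we have $u\le\lambda\sqrt{r_+}$ and $\phi(v)\ge\sqrt{2\kappa}\,u$. Therefore $\Delta_j(1)\le\lambda G(r_+-2\kappa)$, and \eqref{eq.T} gives $T\le J^{\psi+2\lambda(r_+-2\kappa)/\kappa+2\varepsilon}$ whp. As $\kappa\to\infty$, we have $r_+-2\kappa=O(\log\kappa)$, while $\psi$ is negative and decreasing. So $T\to0$ for large $\kappa$.
\end{proof}

\section{Nonlinear primitives and unknown tastes}

\subsection{An instrument based on rivals}

The estimator \eqref{eq.wald} is valid because a product's own isolation is excluded from its mean utility and cost. That exclusion comes from linearity. The next result instead compares equally isolated products, some of which happen to have a particular kind of rival. It allows $q_j$ and $c_j$ to depend on $x_j$ in any way.

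\begin{theorem}\label{thm.rival}
Let $n=1$ and $\kappa>1/(2e)$. There is $\lambda_0(\kappa)$ such that, if $\lambda\ge\lambda_0$ and the loadings are known, a linear instrumental variables estimator attains the rate $J^{-c}$ for some $c>0$ under assumption \ref{ass.design} alone.
\end{theorem}
\begin{proof}
We have $\kappa-H(2\kappa)=(1+\log2\kappa)/2>0$. Choose $R>2\kappa$ close to $2\kappa$, and then $2\kappa<r_1<r_2<R$ with $r_2$ closer still, so that
\begin{equation}\label{eq.R}
2\kappa-\min_{[r_1,r_2]}H>\frac R2,\qquad \frac R2-\kappa<\frac12\log(1+R),\qquad \frac{r_2}{1+(\sqrt R-\sqrt{r_2})^2}<2\kappa.
\end{equation}
In this proof $r_1,r_2$ denote these constants. Take $\lambda_0\ge2\kappa$ so large that $r_s<r_1$.

Call $j\le J/2$ a \emph{target} if $|z_j|^2/G\in[r_1,r_2]$. Say that $k>J/2$ \emph{covers} $j$ if $z_k'\hat z_j\ge\sqrt{RG}$ and the component of $z_k$ orthogonal to $z_j$ has squared length at most $G$. Given $z_j$, this event has a known probability $\varpi=e^{-GR/2+o(G)}$. We recenter the number of covering rivals, in the manner of \citet{bh}:
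\[
h_j=1\{j\mbox{ is a target}\}\sum_{k>J/2}\big(1\{k\mbox{ covers }j\}-\varpi\big),\qquad
\hat\alpha=-\frac{\sum_jh_j\delta_j}{\sum_jh_jp_j}.
\]
Let $N$ be the expected number of pairs formed by a target and a rival covering it. The first inequality in \eqref{eq.R} gives $N\ge J^c$.

We first bound the noise. If $k$ covers $j$, the angle between $z_j$ and $z_k$ is acute and its squared sine is at most $1/(1+R)$. Such a spherical cap has measure at most $(1+R)^{-(G-1)/2}$. Given $z_k$, the expected number of targets that $k$ covers is therefore at most a number $D$ with
\[
D/N\le\exp\{G(R/2-\kappa-\tfrac12\log(1+R))+o(G)\}\le J^{-c}.
\]
Let $g_j$ be a function of $(x_j,q_j,c_j)$ bounded by $C\sqrt G$. Given the products $j\le J/2$, the quantity $\sum_jh_jg_j$ is a sum over $k$ of independent centered terms. Its second moment is at most $CGN(1+D)$. By \eqref{eq.apriori} and truncation, $\sum_jh_j$, $\sum_jh_jq_j$ and $\sum_jh_jc_j$ are all $O_P(NJ^{-c})$.

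Next, suppose that $k$ covers a target $j$ with isolation $r$.  Write $z_k'\hat z_j=(\sqrt r+a)\sqrt G$, so that $a\ge\sqrt R-\sqrt{r_2}$. Set $s=a\sqrt r/(1+a^2)$ and $z^\circ=z_j-s(z_k-z_j)$. Then $s\le\sqrt r/2$ and
\[
|z^\circ|^2/G\le(\sqrt r-sa)^2+s^2=\frac r{1+a^2}\le2\kappa-c.
\]
Let $V_j(\nu)=\log\sum_{l\ne j}e^{z_l'\nu}$. Lemma \ref{lemma.value} gives, whp and for every $\nu$, both $V_j(\nu)\ge\kappa G/2$ and $\nu'z^\circ\le(1-c)V_j(\nu)$. Also $z_k'\nu\le V_j(\nu)$. Since $z_j=(z^\circ+sz_k)/(1+s)$, we obtain $z_j'\nu-V_j(\nu)\le-cG$ for every consumer. By \eqref{eq.apriori}, $\sup_\nu\pi_j\le J^{-c}$. Thus every covered target has $m_j-1\le2J^{-c}$.

In contrast, all but a vanishing fraction of the targets are regular, and theorem \ref{thm.markup} gives $m_j\ge\mu(r_1)-o(1)$ for these. The number of targets concentrates around its mean. Consequently
\[
\sum_jh_j(m_j-1)\le-(\mu(r_1)-1)N+o_P(N),
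\]
where $\mu(r_1)>1$. Hence $|\sum_jh_jp_j|\ge cN$ whp, and $\hat\alpha-\alpha=-\sum_jh_jq_j/\sum_jh_jp_j=O_P(J^{-c})$.
\end{proof}

\subsection{Unknown loadings}\label{sec.unknown}

We now drop knowledge of $G$, $\lambda$ and the loadings. Let $\Sigma=\sum_g\gamma_g\gamma_g'$. The following procedure uses the pricing condition \eqref{eq.foc}.
\begin{enumerate}
\item Put $\bar x=\sum_jS_jx_j$. Let $\hat\Sigma$ be the positive semidefinite part of $\sum_jS_jx_jx_j'-\bar x\bar x'-I_L$.
\item Invert the shares under $\hat\Sigma$, and compute $\hat m_j$ from \eqref{eq.foc}. Let $\hat e_A$ denote the mean of $\hat m_j-1$ over a set $A$.
\item Consider nonempty upper level sets $A$ and lower level sets $A'$ of $x_j'\hat\Sigma x_j$ with $\hat e_A\ge2\hat e_{A'}$. Choose the pair that maximizes $\min\{|A|,|A'|\}\hat e_A^2$.
\item Set $\tilde\alpha=(\hat e_A-\hat e_{A'})/(\bar p_A-\bar p_{A'})$.
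\end{enumerate}

\begin{theorem}\label{thm.unknown}
Suppose that assumptions \ref{ass.design} and \ref{ass.linear} hold, $n=1$, $L=J^{o(1)}$, and $(\xi_j,\omega_j)$ is independent of $x_j$. If $\lambda/2<\kappa<\kappa_c(\lambda)$, then $\tilde\alpha$ attains the rate $J^{-c}$ for some $c>0$.
\end{theorem}

The laws in step 3 of the proof of theorem \ref{thm.rate} satisfy the independence condition. So for $\lambda\le1$ the transition at $\kappa_c$ also occurs when tastes are unknown.

\begin{proof}
Whp $\max_j|x_j|=J^{o(1)}$. We absorb this factor and powers of $L$ by reducing $c$.

\emph{Step 1: the covariance.} Fix $\lambda<v_0<2\kappa$. All but a fraction $J^{-c}$ of consumers have $|\nu|^2\le v_0G$. For such a consumer, let $W_k$ be $\exp(\zeta_k+z_k'\nu)$ divided by its mean over the product draw. Weighting by $W_k$ changes the law of $x_k$ to $N(\bar\beta,I_L)$, where
\[
\bar\beta=\beta-\alpha\eta+\sum_g\gamma_g\tilde\beta_g,\qquad|\bar\beta|^2\le v_0G+O(\sqrt G).
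\]
Take $\varepsilon\in(0,1)$ with $(1+\varepsilon)v_0<2\kappa$. For any monomial $f$ of degree at most two,
\[
E|W_kf(x_k)|^{1+\varepsilon}\le CG^2e^{\varepsilon(1+\varepsilon)|\bar\beta|^2/2}\le J^{\varepsilon-c}.
\]
Independent centered variables satisfy $E|\sum X_k|^{1+\varepsilon}\le2\sum E|X_k|^{1+\varepsilon}$ \citep{vbe}. Therefore, outside an event of probability $J^{-c}$, all the averages $J^{-1}\sum_kW_kf(x_k)$ are within $J^{-c}$ of their means, and $\max_kW_k\le J^{1-c}$.

Let $\pi^1$ be the choice probabilities when every $m_k$ is replaced by one, and let $S^1=E_\nu\pi^1$. On the event just described, $\pi^1_k=(1+O(J^{-c}))W_k/J$. Integrating over consumers, Fubini's theorem and Markov's inequality give two facts whp. The covariance of $x$ under $S^1$ is $I_L+\Sigma+O(J^{-c})$, and $E_\nu\sum_k(\pi^1_k)^2\le J^{-c}$.

The equilibrium probabilities result from multiplying $\pi_k^1$ by $e^{1-m_k}\le1$ and renormalizing. By \eqref{eq.foc} and \eqref{eq.apriori},
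\[
\sum_k|S_k-S_k^1|\le2\sum_kS_k^1(m_k-1)\le e^{C\sqrt G}E_\nu\sum_k(\pi_k^1)^2\le J^{-c}.
\]
Thus $\|\hat\Sigma-\Sigma\|\le J^{-c}$ whp.

\emph{Step 2: the markups.} Let $\delta(t)$ invert $S$ under $\Sigma_t=(1-t)\Sigma+t\hat\Sigma$, with $x_0=0$ and $\delta_0=0$. If $f$ is $\pi_j$ or $\pi_j\pi_k$, its Hessian with respect to the taste vector has nuclear norm at most $C\max_l|x_l|^2f$. Gaussian interpolation gives $|\partial_t\log E_\nu f|\le J^{-c}$ at fixed $\delta$.

Let $P_{jk}=E_\nu[\pi_j\pi_k]/S_j$ for $0\le j,k\le J$. This is a reversible, positive semidefinite Markov kernel with invariant law $S$. Differentiating the share equations gives $(I-P)\dot\delta=g$, where $\sum_jS_jg_j=0$ and $\|g\|_\infty\le J^{-c}$. For any vector $f$, the Gaussian Poincar\'e and Cauchy--Schwarz inequalities give
\[
\Var_Sf=E_\nu\Var_\pi f+\Var_\nu(E_\pi f)\le\big(1+\|\Sigma_t\|\max_l|x_l|^2\big)E_\nu\Var_\pi f.
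\]
The last expectation is the Dirichlet form of $P$, so $P$ has spectral gap $\varsigma\ge J^{-o(1)}$. By Jensen's inequality and \eqref{eq.apriori}, $\log\min_jS_j\ge-CG$. Summing
\[
\|P^lg\|_\infty\le\min\{1,e^{CG}(1-\varsigma)^l\}\|g\|_\infty
\]
over $l\ge0$ and using $\dot\delta_0=0$, we get $\|\dot\delta\|_\infty\le J^{-c}$. Since $m_j-1=E_\nu\pi_j^2/\sum_{k\ne j}E_\nu\pi_j\pi_k$, with the outside good included in the sum, it follows that
\[
\hat m_j-1=(1+O(J^{-c}))(m_j-1)\qquad\mbox{for all }j.
\]

\emph{Step 3: the groups.} Since $2\kappa>\lambda$ and $\psi>0$, there are $1<r'<r\le r_s$ with $H(r)+2\theta(r)<\kappa$. We have $x_j'\hat\Sigma x_j=\lambda Gr_j+o(1)$ uniformly. So one candidate upper set lies between $\{r_j\ge r+1/G\}$ and $\{r_j\ge r\}$, and one candidate lower set lies between $\{r_j\le r'-1/G\}$ and $\{r_j\le r'\}$. Step 1 of the proof of theorem \ref{thm.rate} applies to this pair. It shows that the pair is feasible and has objective at least $J^c$. The chosen pair does at least as well.

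There are at most $2(J+1)^{L^2+1}$ upper and lower level sets of quadratic forms on the sample, and they depend only on $(x_jx_j')_j$. Given these matrices, the variables $c_j-Ec_j$ are independent and centered, and whp their conditional sub-Gaussian norms are $O(\sqrt G)$. A union bound gives $|\bar c_A-Ec_j|\le J^{o(1)}|A|^{-1/2}$ whp for all such sets. For the chosen pair, therefore,
\[
\bar p_A-\bar p_{A'}=\alpha^{-1}(\hat e_A-\hat e_{A'})+O(J^{-c}\hat e_A).
\]
Since $\hat e_A-\hat e_{A'}\ge\hat e_A/2$, the claim follows.
\end{proof}

\section{Conclusion}

With Gaussian attributes, single-product firms and orthogonal indices of equal variance, characteristic instruments can estimate the price coefficient from one market that holds exponentially many products. Under linearity, known tastes and $\lambda\le1$, we obtained the minimax exponent and the sharp threshold.

Several questions remain. For $\lambda>1$, we determined exactly when the full exponent is attainable, but our bounds do not locate the consistency threshold. Theorems \ref{thm.rival} and \ref{thm.unknown} give polynomial rates on restricted parameter ranges, and we do not claim that those rates are optimal. Multi-product firms, a random price coefficient and non-Gaussian attributes are not covered.

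\appendix
\section{Supporting Lemmas}

Write $y=2\phi'(v)=\min\{1,\sqrt{2\kappa/v}\}$. In both branches of $\phi$,
\begin{equation}\label{eq.y}
y\phi(v)=\kappa+y^2v/2.
\end{equation}

\begin{lemma}\label{lemma.Lambda}
\begin{enumerate}
\item[(a)] The maximizer in \eqref{eq.Lambda} is unique, is continuous in $(t,r)$, and is characterized by
\begin{equation}\label{eq.opt}
w=\lambda/(1+ty\lambda),\qquad u=tw\sqrt r.
\end{equation}
Moreover $\Lambda_r'(t)=u\sqrt r-\phi(v)$, and $\Lambda_r'(0)<0$.
\item[(b)] $\Lambda_r'(t)$ is strictly increasing in $t$ and, for $t>0$, in $r$.
\item[(c)] $t^*(r_s)=1$. If $2\kappa\le\lambda$ and $r>2\kappa$, then $t^*(r)=\sqrt{2\kappa/\lambda}/(r-2\kappa)$.
\item[(d)] If $2\kappa>\lambda$ and $\Lambda_r'(t)\le0$, then $v<2\kappa$. For $2\kappa>\lambda$ and every $t$, the negative part of $\Lambda_r'(t)$ equals that of $-\kappa+r(tw_t-t^2w_t^2/2)-w_t/2$.
\end{enumerate}
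\end{lemma}
\begin{proof}
(a) The map $s\mapsto\phi(s^2)$ is convex and increasing for $s\ge0$. So the objective is strictly concave in $(u,\sqrt w)$, and it tends to $-\infty$ at the boundary of its domain. The first-order conditions are \eqref{eq.opt}, and the envelope theorem gives the derivative.

(b) The function $\Lambda_r$ is convex. If it were affine on an interval, uniqueness would make the maximizer constant there, which contradicts $u/w=t\sqrt r$.

For the second claim, let $\tau=tu$, so that $\partial_r\Lambda_r(t)=\tau/(2\sqrt r)$. By \eqref{eq.opt}, $\sqrt r=u/(t\lambda)+uy$ and $w/u^2=1/(\tau\sqrt r)$. Therefore
\[
\sqrt r=\frac{\tau}{t^2\lambda}+\min\bigg\{\frac\tau t,\ \sqrt{\frac{2\kappa\tau\sqrt r}{1+\tau\sqrt r}}\bigg\}.
\]
The right side is increasing and locally Lipschitz in $\tau>0$. It decreases in $t$ at rate at least $2\tau/(t^3\lambda)$. So the difference quotients of $\tau$ in $t$ are locally bounded below by a positive constant. Integrating over $r$ shows that $\Lambda_r-\Lambda_{r'}$ has a positive derivative when $r>r'$.

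(c) For $2\kappa\le\lambda$, the values $v=\lambda$, $y=\sqrt{2\kappa/\lambda}$ and $t=y/(r-2\kappa)$ satisfy \eqref{eq.opt}, $v=u^2+w$ and $u\sqrt r=\phi(v)$. For $2\kappa>\lambda$, the same equations hold with $t=y=1$, $r=r_s$ and $v=\lambda(2\kappa+2)/(2+\lambda)<2\kappa$.

(d) By \eqref{eq.opt}, $v/\lambda+tyv=v/w=1+tu\sqrt r$. If $v\ge2\kappa$, then $\phi(v)=yv$, and so $v/\lambda-1=t\Lambda_r'(t)\le0$. This gives $v\le\lambda<2\kappa$, a contradiction. Hence $y=1$ for $t\le t^*(r)$, and on that range $\Lambda_r'$ equals the stated expression. The expression is increasing in $t$, so both are positive beyond $t^*(r)$.
\end{proof}

The next lemma bounds the inclusive value from below for every consumer at once. Recall that $V_j(\nu)=\log\sum_{k\ne j}e^{z_k'\nu}$, where the sum runs over the inside goods.

\begin{lemma}\label{lemma.value}
For every $\varepsilon>0$, whp, $V_j(\nu)\ge(1-\varepsilon)G\phi(|\nu|^2/G)$ for all products in all markets and all $\nu\in\mathbb R^G$.
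\end{lemma}
\begin{proof}
For a class of sets with growth function $\mathcal S$ and an iid sample of size $J$, the relative deviation inequality \citep{ast} states that
\[
\Pr\Big\{\sup_D\frac{P(D)-P_J(D)}{\sqrt{P(D)}}>a\Big\}\le4\mathcal S(2J)e^{-Ja^2/4}.
\]
For half-spaces in $\mathbb R^G$, $\mathcal S(2J)\le e^{CG^2}$. Take $a^2=G^3/(4J)$. Whp, in every market, each half-space of Gaussian measure at least $G^3/J$ contains at least half its expected number of products. At least a quarter of that number remain after one product is deleted.

The case $\nu=0$ is immediate. Otherwise let $s_0=\min\{|\nu|,\sqrt{2\kappa G}\}$ and $s=(1-\varepsilon/2)s_0$. The half-space $\{z:z'\nu\ge s|\nu|\}$ has measure $e^{-s^2/2-o(G)}\ge G^3/J$. Hence
\[
V_j(\nu)\ge\kappa G-s^2/2+s|\nu|-o(G).
\]
The quantity $G\phi(|\nu|^2/G)$ equals $\kappa G-s_0^2/2+s_0|\nu|$, and it is at least $\max\{\kappa G,s_0|\nu|\}$. The claim follows.
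\end{proof}

The matching upper bound on $V_j$ fails for some consumers. We prove it only for half of the consumers who matter for product $j$, but with a failure probability small enough for a union bound over products.

\begin{lemma}\label{lemma.moments}
Fix $d\in\{1,2\}$, $h\in\mathbb R$ and $\varepsilon'>0$. Whp, \eqref{eq.moments} holds for all products in all markets, uniformly over mean utilities with $\|\delta\|_\infty\le C\sqrt G$.
\end{lemma}
\begin{proof}
We work on the event that all $r_j\in\mathcal R$ and that lemma \ref{lemma.value} holds with a small $\varepsilon$. Then
\[
Y_j=z_j'\nu-V_j(\nu)+O(\sqrt G).
\]
Fix $j$, write $t=t_j$, and evaluate $u,w,v,y$ and $\Lambda$ at $(t,r_j)$. Decompose $\nu=\tilde u\sqrt G\hat z_j+\nu_\perp$ and put $\tilde w=|\nu_\perp|^2/G$. The variables $\tilde u$ and $\tilde w$ are independent, with large deviation rates $\tilde u^2/(2\lambda)$ and $H(\tilde w/\lambda)$. All estimates below are uniform over $(t,r_j)\in[0,2]\times\mathcal R$.

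\emph{Upper bound.} Since $0\le t\le d$, we have $\lgt(a)^d\le\min\{1,e^{ta}\}$. For a large enough constant $C'$, the consumers with $|\nu|^2>C'G$ contribute at most $e^{GF_d(r_j,h)}$. For the other consumers, lemma \ref{lemma.value} gives
\[
Y_j\le G\big(\tilde u\sqrt{r_j}-\phi(\tilde u^2+\tilde w)+C\varepsilon\big).
\]
Laplace's method bounds their contribution by $\exp\{G(\Lambda(t)+th+C\varepsilon)\}$.

\emph{Lower bound.} Let $Q$ be the law of $\nu$ conditioned on $|\tilde u-u|\le1/G$ and $|\tilde w-w|\le1/G$. By the normal and chi-square densities, the conditioning event has probability
\[
\exp\{G(\Lambda(t)-t\Lambda'(t))+o(G)\}.
\]
For $k\ne j$, define
\[
T_k=\max\{G\phi(v),\,u\sqrt G\,z_k'\hat z_j\}+\varepsilon G,\qquad
b_k=1\{r_k\in\mathcal R\}\,E_Q\min\{1,e^{y(z_k'\nu-T_k)}\}.
\]
Given $z_j$, the $b_k$ are iid. Under $Q$ we have $|\nu|^2=vG+O(1)$, so \eqref{eq.y} gives
\[
E[b_k\mid z_j]\le C\exp\{y^2vG/2-yG\phi(v)-y\varepsilon G\}\le CJ^{-1}e^{-y\varepsilon G}.
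\]
Each $b_k$ is also small deterministically. If $r_k\in\mathcal R$, then $z_k'\nu-T_k\le z_k'\nu_\perp-\varepsilon G+O(1)$. The direction of $\nu_\perp$ is uniform under $Q$, so concentration on the sphere gives $Q(z_k'\nu_\perp>\varepsilon G/2)\le e^{-c\varepsilon^2G}$. Hence $b_k\le b_*\equiv e^{-c_\varepsilon G}$ for some $c_\varepsilon>0$.

Using $e^a\le1+2a$ on $[0,1]$, Chernoff's bound yields
\[
\Pr\Big\{\sum_{k\ne j}b_k>\tfrac12\ \Big|\ z_j\Big\}\le\exp\Big\{-b_*^{-1}\Big(\tfrac12-2Ce^{-y\varepsilon G}\Big)\Big\}.
\]
This is doubly exponentially small in $G$. So whp $\sum_{k\ne j}b_k\le1/2$ for all $nJ$ products.

On that event, with $Q$-probability at least $1/2$, we have $\sum_{k\ne j}\min\{1,e^{y(z_k'\nu-T_k)}\}<1$. Every exponent in this sum is then negative. Since $y\le1$, it follows that $\sum_{k\ne j}e^{z_k'\nu-T_k}<1$, and therefore
\[
V_j(\nu)\le\max_{k\ne j}T_k=G\phi(v)+\Delta_j(t)+\varepsilon G.
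\]
For these consumers $Y_j\ge G\Lambda'(t)-\Delta_j(t)-2\varepsilon G$. Since $\lgt(a)\ge\frac12\min\{1,e^a\}$,
\[
\log E_\nu\lgt(Y_j+hG)^d\ge G\big[\Lambda(t)-t\Lambda'(t)+d\min\{0,\Lambda'(t)+h\}\big]-d\Delta_j(t)-C\varepsilon G.
\]
The first-order condition for $t\in[0,d]$ gives $d\min\{0,\Lambda'(t)+h\}=t(\Lambda'(t)+h)$. The bracket thus equals $F_d(r_j,h)$, and taking $\varepsilon$ small completes the proof.
\end{proof}

The last lemma shows that the irregular products add little information. It is the only place where the restriction $\lambda\le1$ is used.

\begin{lemma}\label{lemma.shadow}
Suppose that $r_j\le r_s$. If $\lambda\le1$, then $E[e^{2\Delta_j(1)}\mid z_j]\le3$. If $2\kappa>\lambda$, then $E[e^{\Delta_j(1)}\mid z_j]\le3$.
\end{lemma}
\begin{proof}
Bound the maximum in $M_j$ by a sum, and use $J\le2e^{\kappa G}$. For $d\in\{1,2\}$, this gives
\[
E[e^{d\Delta_j(1)}\mid z_j]\le1+2\exp\{G(\kappa+d^2u^2/2-d\phi(v))\}.
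\]
Since $r_j\le r_s$, we have $\Lambda_{r_j}'(1)\le0$. By \eqref{eq.opt}, $u^2=wu\sqrt{r_j}\le w\phi(v)$.

If $\lambda\le1$, then $w\le1/(1+y)\le1-y/2$, and $\kappa\le y\phi(v)$ by \eqref{eq.y}. So $\kappa+2u^2\le2\phi(v)$, which proves the first claim.

If $2\kappa>\lambda$, lemma \ref{lemma.Lambda}(d) gives $\phi(v)=\kappa+v/2\ge\kappa+u^2/2$, which proves the second.
\end{proof}

\end{document}
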